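# Tight Capacity-Dependent Bounds for Peak-Aware Online Dispatching with Fast-Responding Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A microgrid that pays a peak charge can shave its peak with a local generator. The known competitive ratios for this online problem depend on $\beta$, the lowest spot price divided by the generation price, but not on the size of the generator. We determine how the size matters for a fast-responding generator of capacity $C$ whose constant unit cost is at least the spot price.

Suppose the peak demand is known to lie in $[nC,NC]$, where $n\ge1$ and $N-n$ is an integer or infinite. For every $\beta\in[0,1)$, we find all achievable pairs of competitive ratio and additive term. Our algorithms are deterministic, use real-valued dispatch, and work for every peak price $p_m$ and cycle length. The matching lower bounds hold for randomized algorithms in the limit of a large peak price and a long cycle.

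For example, if $\beta=0$ and the generator is known to cover at most a fraction $\rho\le 1$ of the peak, the optimal ratio is $1/(1-\rho s)$, where $s\in(0,1)$ solves $s=e^{(1-\rho)s-1}$. For every $\beta$, the minimax regret is $g_{N-n+1}\,p_mC$, where $g_0=0$ and $g_{j+1}=e^{g_j-1}$. With no upper bound on the peak, never running the generator is minimax optimal.

Finally, if $\beta=0$ and nothing is known about the peak, every $(\frac e{e-1}+\epsilon)$-competitive algorithm sometimes pays $(\frac{\ln(1/\epsilon)}{e-1}-O(1))\,p_mC$ more than a microgrid with no generator. This bound is tight.

## 1. Introduction

The electricity bill of a large consumer has a volume charge and a charge on the highest purchase in the billing cycle. A local generator can lower the second charge, but its energy costs more than the grid's. The operator must decide when to run it without knowing future demand.

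Zhang, Hajiesmaili, Cai, Chen and Zhu [1] introduced this problem as peak-aware economic dispatching. For fast-responding generators, they cut the demand into horizontal layers and solve a rent-or-buy problem in each. They state that their algorithms BED and RED attain the optimal deterministic and randomized ratios, $2-\beta$ and $e/(e-1+\beta)$. Their study raises two questions that these ratios cannot answer.

▷ **What can be guaranteed when the generator is smaller than the load?** The lower bounds in [1] use a generator that covers the whole demand, whereas the default generator in the experiments covers about 60% of the peak. A smaller generator leaves less at stake. Yet for $\beta=0$, BED and RED keep their worst-case ratios however small it is.

▷ **Must a generator sometimes do harm?** More capacity never hurts the offline optimum, but it can raise the cost of BED [1, Sec. 3.4]. We ask how much harm is unavoidable.

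Both questions concern the way in which capacity couples the layers. When demand rises by $C$, the generator must abandon the layers it was protecting, and the money spent on them is lost. Our lower bounds repeat this event along a staircase of demands. The results are as follows, with lower bounds understood for large peak prices and long cycles.

▷ In Sec. 3, the peak is known to lie in $[nC,NC]$, with $n\ge1$ and $N-n$ an integer or infinite. Theorem 1 characterizes all achievable pairs of ratio and additive term by a scalar recursion. The matching algorithm groups the layers by their height *modulo $C$*.

▷ Theorem 2 gives the resulting price of uncertainty. As $\rho=1/n\to0$, its excess over 1 is asymptotic to $(1-\beta)\rho/e$ if the peak is known exactly, and to $(1-\beta)\rho$ if only the lower bound is known. As a by-product, the ratio $e/(e-1+\beta)$ stated in [1] is unattainable on unrestricted inputs when $0<\beta<1$.

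▷ Theorem 3 gives the exact minimax regret. It grows from $p_mC/e$ for a known peak to $p_mC$ for an unbounded one. The latter value is the most that the generator can ever save.

▷ In Sec. 4, nothing is known about the peak and $\beta=0$. Theorem 4 determines, up to $O(p_mC)$, the additive loss that a given near-optimal ratio forces.

## 2. Problem Formulation

We use the fast-responding model **FS-PAED** of [1]. We write $d(t)$ for the demand, keep $e$ for Euler's number, and put $x^+=\max\{x,0\}$.

| Notation | Definition |
|---|---|
| $T$ | Number of slots in the billing cycle |
| $d(t)$, $D$ | Net demand in slot $t$, and its maximum |
| $u(t)$, $v(t)$ | Energy generated, and energy bought |
| $p_e(t)$, $p_g$, $p_m$ | Spot, generation and peak prices |
| $C$ | Generator capacity |

**Dispatch and cost.** Fix $p_g>0$ and $\beta\in[0,1)$. In slot $t$, the operator sees $d(t)\ge0$ and $p_e(t)\in[\beta p_g,p_g]$. It then chooses real numbers $u(t)\in[0,C]$ and $v(t)\ge0$ with $u(t)+v(t)\ge d(t)$. The total cost is
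$$\sum_t\big(p_gu(t)+p_e(t)v(t)\big)+p_m\max_tv(t).$$
Let ALG be the expected cost of an online algorithm on a fixed input, OPT the offline minimum, and GRID the cost of $u=0$, $v=d$.

**Knowledge of the peak.** Let $n\ge1$ be real, and let $N\in\{n,n+1,\dots\}\cup\{\infty\}$. The class $\mathcal I(n,N)$ consists of the inputs with $nC\le D\le NC$. Thus the generator covers at most a fraction $\rho=1/n$ of the peak. The time of the peak is unknown, and other slots may have any smaller demand.

**Performance metrics.** A guarantee is *achievable* on a class if, for every $p_m>0$ and $T$, some online algorithm meets it on every input of the class. The algorithm may be randomized and knows all parameters. Lower bounds may therefore take $p_m/p_g$ and $T$ large, as the continuous analysis in [1] implicitly does.

The *price of uncertainty* $\mathbf{PoU}(n,N)$ is the infimum of those $c$ for which $\mathrm{ALG}\le c\,\mathrm{OPT}$ is achievable on $\mathcal I(n,N)$. The *minimax regret* $\mathbf{Reg}(n,N)$ is the infimum of those $r$ for which $\mathrm{ALG}\le\mathrm{OPT}+r\,p_mC$ is achievable there.

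**Normalization.** In all proofs and algorithms, energy is measured in units of $C$ and money in units of $p_mC$. Put
$$\delta_t=\frac{p_g-p_e(t)}{p_m},\qquad B=\sum_t\frac{p_e(t)}{p_m}\,d(t),\qquad b=\frac\beta{1-\beta}.$$
We call $\delta_t$ the *deficit* of slot $t$. We have $p_e(t)/p_m\ge b\delta_t$, with equality at the lowest price. Every feasible schedule costs at least
$$B+\sum_t\delta_tu(t)+\max_tv(t),\tag{1}$$
with equality if $u+v=d$.

## 3. Known-Range Case

We first solve the problem for inputs whose large demands are spaced one capacity apart. We then reduce general inputs to these.

### 3.1 Unit-Step Inputs and an Optimal Offline Solution

The *levels* are the numbers $n,n+1,\dots$ that do not exceed $N$. An input in $\mathcal I(n,N)$ is *unit-step* if each demand is either a level or at most $n-1$. For any input, put
$$\bar D_t=\max\{n,d(1),\dots,d(t)\}.$$
In a unit-step input, slot $t$ is a *record slot of level $k$* if $d(t)=\bar D_t=k$. Let $\sigma_k$ be the total deficit of these slots.

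**Lemma 1.** *For every input,*
$$\mathrm{OPT}=B+\min_{V\ge(D-1)^+}\Big\{V+\sum_t\delta_t\,(d(t)-V)^+\Big\}.$$
*For a minimizing $V$, the schedule $v=\min\{d,V\}$, $u=d-v$ is optimal. In particular, $0\le\mathrm{GRID}-\mathrm{OPT}\le1$. A unit-step input has $\mathrm{OPT}=B+D-1+\min\{1,\sigma_D\}$.*

*Proof.* A schedule with $\max_tv(t)=V$ has $V\ge(D-1)^+$ and $u(t)\ge(d(t)-V)^+$. So (1) gives the lower bound, and the stated schedule attains it. The comparison with $\mathrm{GRID}=B+D$ follows. For a unit-step input, the expression in braces is linear on $[D-1,D]$ and increasing beyond $D$. Its values at the two endpoints are $D-1+\sigma_D$ and $D$. ∎

### 3.2 Online Algorithms for Unit-Step Inputs

Fix $\lambda\in[0,1)$, which represents the ratio $1/(1-\lambda)$. We study the worst case of $(1-\lambda)\mathrm{ALG}-\mathrm{OPT}$.

For a sequence $(y_k)$ indexed by the levels, define
$$a_k=\min\{\lambda bk,\,1-\lambda\},\qquad w_k=y_k+a_k+\lambda,\qquad \phi_k=y_k-\lambda(k-1).$$
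Also put $z_k=a_k+y_{k+1}$ for $k<N$, and $z_N=0$ if $N$ is finite. The sequence is *admissible* if, at every level,
$$y_k\ge0\quad\text{and}\quad e^{z_k-1}\le w_k\le1.\tag{2}$$
In that case $\ell_k=-\ln w_k$ satisfies $0\le\ell_k\le1-z_k\le1$. One may think of $y_k$ as the budget that must remain when demand reaches level $k$.

For finite $N$, the *canonical sequence* is defined downward from $k=N$ by
$$\boxed{\,y_k=\big(e^{z_k-1}-a_k-\lambda\big)^+.\,}\tag{3}$$
It has $w_k=\max\{e^{z_k-1},a_k+\lambda\}$, so $w_N\le1$. If $w_{k+1}\le1$, then $z_k\le w_{k+1}\le1$, and hence $w_k\le1$. Thus the sequence is admissible.

Each $y_k$ is nondecreasing in $N$, because (3) is monotone in $z_k\ge0$. For $N=\infty$, the canonical sequence is the limit, which also satisfies (2) and (3). We write $\Phi(\lambda)$ for the value of $\phi_n$ under the canonical sequence.

#### 3.2.1 A Threshold Algorithm

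Given an admissible sequence, define for $x\ge0$
$$F_k(x)=\frac{\min\{w_ke^x,1\}-a_k-\lambda}{1-\lambda}.\tag{4}$$
This function is nondecreasing and takes values in $[0,1]$. It is the distribution function of a threshold $S_k\in[0,\infty]$, possibly with atoms at $0$ and $\infty$.

> **Algorithm 1: CAD-u** (Capacity-Aware Dispatching, unit-step inputs)
>
> 1. Draw a threshold $S_k$ from $F_k$ for each level $k$.
> 2. If $t$ is a record slot of level $k$, add up the deficits of the record slots of level $k$ so far, including $t$. If the sum is less than $S_k$, set $u(t)=1$.
> 3. In every other case, set $u(t)=0$. Always set $v(t)=d(t)-u(t)$.

**Proposition 1.** *For every admissible sequence, CAD-u satisfies $(1-\lambda)\mathrm{ALG}-\mathrm{OPT}\le\phi_n$ on every unit-step input.*

*Proof.* The deficit paid at level $k$ is at most $\min\{\sigma_k,S_k\}$. The grid peak is at most $D$, and it is at most $D-1$ unless $S_D\le\sigma_D$. Put
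$$R_k(x)=\mathbf E\min\{x,S_k\}=\int_0^x(1-F_k(r))\,dr.$$
Then
$$\mathrm{ALG}\le B+D-1+F_D(\sigma_D)+\sum_{k=n}^DR_k(\sigma_k).\tag{5}$$
By (4), with $\xi=\min\{x,\ell_k\}$,
$$G_k(x):=(1-\lambda)R_k(x)-a_kx=\int_0^x(1-w_ke^r)^+dr=\xi+w_k-w_ke^\xi.\tag{6}$$
The record slots alone give $\lambda B\ge\sum_k\lambda bk\sigma_k\ge\sum_ka_k\sigma_k$. So (5) and Lemma 1 yield
$$(1-\lambda)\mathrm{ALG}-\mathrm{OPT}\le-\lambda(D-1)+\sum_{k<D}G_k(\sigma_k)+\Big[G_D(\sigma_D)+(1-\lambda)F_D(\sigma_D)-\min\{1,\sigma_D\}\Big].$$

▷ **Levels $k<D$.** By (6) and (2),
$$G_k(\sigma_k)\le\ell_k+w_k-1\le w_k-z_k=y_k-y_{k+1}+\lambda.$$

▷ **Level $D$.** By (4) and (6), the bracket equals $y_D+\min\{\sigma_D,\ell_D\}-\min\{1,\sigma_D\}$. This is at most $y_D$.

The bounds add up to $y_n+\lambda(D-n)-\lambda(D-1)=\phi_n$. ∎

#### 3.2.2 A Matching Lower Bound

We use Yao's principle [2]. Set every spot price to $\beta p_g$, so that every slot has the same deficit $\delta$. Assume $\delta<1$, and put $q=1-\delta$.

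Given demands $d_1,\dots,d_{M+1}$ and $T\ge M+1$, let $I_t$ be the input that follows them through slot $t$ and has zero demand afterwards. Let $B_t$ be its value of $B$. Choose $\tau$ at random with
$$\Pr[\tau=t]=\delta q^{t-1}\quad(t\le M),\qquad\Pr[\tau=M+1]=q^M.$$

**Lemma 2.** *Every online algorithm satisfies*
$$\mathbf E\,\mathrm{ALG}(I_\tau)\ge\mathbf EB_\tau+\sum_{t=1}^M\delta q^{t-1}d_t+q^M(d_{M+1}-1).$$

*Proof.* Fix the algorithm's random choices. Its decisions $u(t),v(t)$ are then the same on all inputs $I_{t'}$ with $t'\ge t$. Also, $\Pr[\tau\ge t]=q^{t-1}$, and the grid peak on $I_\tau$ is at least $v(\tau)$. By (1), the expected cost is at least
$$\mathbf EB_\tau+\sum_{t=1}^M\delta q^{t-1}\big(u(t)+v(t)\big)+q^Mv(M+1).$$
Now use $u(t)+v(t)\ge d_t$ and $v(M+1)\ge d_{M+1}-1$. ∎

In expectation, generating a unit before the last slot costs as much as buying it. The stair lengths are chosen to maximize the advantage of the offline optimum.

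**Proposition 2.** *Let $\epsilon>0$. If $p_m/p_g$ is large enough, and $T$ is then large enough, every online algorithm has a unit-step input on which $(1-\lambda)\mathrm{ALG}-\mathrm{OPT}\ge\Phi(\lambda)-\epsilon$.*

*Proof.* We may assume $N<\infty$, since the classes grow with $N$ and $\Phi$ is defined by a limit for $N=\infty$. Use the canonical sequence. Let $L$ be the first level with $y_L=0$, or $L=N$ if there is none. At any level with $y_k>0$, (2) and (3) give
$$a_k=\lambda bk,\qquad w_k=e^{z_k-1},\qquad\ell_k=1-z_k.\tag{7}$$

A *stair of level $k$ and length $\ell$* consists of $\lfloor\ell/\delta\rfloor+1$ slots of demand $k$. The demand sequence starts with stairs of levels $k=n,\dots,L-1$ and lengths $\ell_k$. If $y_L>0$, it continues with a stair of level $L=N$ and length $H$, where $H$ is a large constant. Let $M\ge 0$ be the number of slots so far. The sequence ends with $d_{M+1}=L$. Every $I_t$ is unit-step.

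If $t\le M$ is the $j_t$-th slot of its stair, Lemma 1 gives
$$\mathrm{OPT}(I_t)=B_t+d_t-(1-j_t\delta)^+.$$
Moreover, $\mathbf EB_\tau=b\sum_{t\le M+1}\delta q^{t-1}d_t$. By Lemma 2,
$$\mathbf E\big[(1-\lambda)\mathrm{ALG}-\mathrm{OPT}\big]\ge\sum_{t=1}^M\delta q^{t-1}\Big[(1-j_t\delta)^+-\lambda(1+b)d_t\Big]+q^M\Xi,\tag{8}$$
where
$$\Xi=(1-\lambda)(L-1)-\big(\mathrm{OPT}(I_{M+1})-B_{M+1}\big)-\lambda b\delta L.$$

Let $\delta\to0$, so that the sums become integrals. Put $Q_k=\prod_{i=n}^{k-1}w_i$, the limiting probability of reaching level $k$. The stair of level $k<L$ contributes $Q_k$ times
$$\begin{aligned}
\int_0^{\ell_k}e^{-x}(1-x-a_k-\lambda k)\,dx
&=\ell_kw_k-(a_k+\lambda k)(1-w_k)\\
&=w_k(1-y_{k+1}+\lambda k)-a_k-\lambda k\\
&=\phi_k-w_k\phi_{k+1},
\end{aligned}$$
where we used (7). These contributions telescope to $\phi_n-Q_L\phi_L$. We show that the rest of (8) tends to $Q_L\phi_L$.

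▷ **Case 1: $y_L=0$.** Only the last slot has demand $L$, so $\mathrm{OPT}(I_{M+1})-B_{M+1}=L-1+\delta$. Hence $\Xi\to-\lambda(L-1)=\phi_L$, while $q^M\to Q_L$.

▷ **Case 2: $y_L>0$ and $L=N$.** Here $\Xi$ is bounded independently of $H$ and $\delta$, and $q^M\le e^{-H}$. So the last term of (8) vanishes as $H\to\infty$. In the same limit, the last stair contributes $Q_N$ times
$$\int_0^\infty e^{-x}\big((1-x)^+-a_N-\lambda N\big)\,dx=e^{-1}-a_N-\lambda N=\phi_N.$$

Thus the right side of (8) exceeds $\phi_n-\epsilon$ for a suitable $H$ and all small $\delta$. Some $I_t$ attains at least the expectation. ∎

**Remark:** (i) The hard inputs have integer demands if $C$ and $nC$ are integers, so they also fit the integrality convention of [1]. (ii) The bound survives any fixed look-ahead of $\Delta$ slots. Insert $\Delta$ zero-demand slots after each slot, and apply the proof of Lemma 2 to the original slots.

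### 3.3 From Unit-Step Inputs to General Inputs

For $\theta\in[0,1)$, define the rounding map
$$r_\theta(x)=\begin{cases}x,&x\le n-1,\\ n-1+\lceil x-n+1-\theta\rceil,&x>n-1.\end{cases}$$
It is nondecreasing and fixes every level. It also satisfies
$$\int_0^1r_\theta(x)\,d\theta=x\ \ (x\ge0),\qquad r_\theta(x+1)=r_\theta(x)+1\ \ (x\ge n-1).\tag{9}$$
If $d\in\mathcal I(n,N)$, then $d_\theta(t)=r_\theta(d(t))$, with unchanged prices, is unit-step. It tracks the layers at heights $n-1+\theta$, $n+\theta$, and so on. These heights are one capacity apart.

> **Algorithm 2: CAD**
>
> In slot $t$, let $u(t)$ be the mean output of CAD-u on $d_\theta$, taken over the thresholds and a uniform $\theta\in[0,1)$. Set $v(t)=d(t)-u(t)$.

CAD is deterministic and online. Exactly one height tracked by $d_\theta$ lies in $[\bar D_t-1,\bar D_t)$. So, with $k(h)=n+\lfloor h-n+1\rfloor$, its output is
$$u(t)=\int_{\bar D_t-1}^{\bar D_t}\mathbf 1[d(t)>h]\,\Big(1-F_{k(h)}\Big(\sum_{i\le t:\ d(i)>h}\delta_i\Big)\Big)\,dh.$$
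The integrand is a step function with $O(t)$ pieces.

**Lemma 3.** *Let $d\in\mathcal I(n,N)$, or let $n=1$ and $D\le N$. Then CAD is feasible, and its cost is at most the mean cost of CAD-u on $d_\theta$. Moreover,*
$$\int_0^1\mathrm{OPT}(d_\theta)\,d\theta\le\mathrm{OPT}(d).$$

*Proof.* By (9), the schedule of CAD is the mean of the schedules of CAD-u. The first two claims follow because the constraints are linear and the cost is convex.

For the last claim, take the optimal schedule $v=\min\{d,V\}$ of Lemma 1. Here $V\ge(D-1)^+\ge n-1$. Put $v_\theta=r_\theta(v)$ and $u_\theta=r_\theta(d)-r_\theta(v)\ge0$. If $u_\theta(t)>0$, then $v(t)=V$ and $d(t)\le V+1$, so $u_\theta(t)\le1$ by (9). Thus $(u_\theta,v_\theta)$ is feasible for $d_\theta$.

Monotonicity gives $\max_tv_\theta(t)=r_\theta(\max_tv(t))$. By (9), every term of the cost, including the peak charge, therefore averages to its original value. ∎

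**Theorem 1.** *Let $\lambda\in[0,1)$ and $A\in\mathbb R$. The guarantee*
$$(1-\lambda)\,\mathrm{ALG}\le\mathrm{OPT}+A\,p_mC$$
*is achievable on $\mathcal I(n,N)$ if and only if $A\ge\Phi(\lambda)$. In that case, CAD with the canonical sequence achieves it. If $n=1$, CAD meets it on all inputs with $D\le NC$.*

*Proof.* Necessity is Proposition 2. For sufficiency, apply Proposition 1 to each $d_\theta$, average over $\theta$, and use Lemma 3. If $n=1$ and $D<1$, some $d_\theta$ are identically zero. Both costs vanish on these, and $\phi_1=y_1\ge0$, so the same argument applies. ∎

**Remark:** Randomization gives no advantage when dispatch is real-valued. This is consistent with the deterministic lower bound $2-\beta$ in [1], whose proof concerns rules that switch a whole unit from the generator to the grid.

### 3.4 Generator Size and the Price of Uncertainty

For $x\in(0,1]$, the function $s\mapsto e^{(1-x)s-1}-s$ is strictly decreasing on $[0,1]$ and changes sign. Let $\psi(x)$ be its root. For $s\in[0,1]$,
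$$s\ge\psi(x)\iff s\ge e^{(1-x)s-1}.\tag{10}$$
It follows that $\psi(1)=1/e$, that $\psi(x)>1/e$ for $x<1$, and that $\psi(x)\to1$ as $x\to0$.

**Theorem 2.** *There is a least $\lambda^*\in[0,1)$ with $\Phi(\lambda^*)\le0$, and $\mathbf{PoU}(n,N)=1/(1-\lambda^*)$. With $\rho=1/n$ and $\kappa=(1-\beta)\rho$,*
$$\mathbf{PoU}(n,n)=\frac e{e-\kappa}$$
*and*
$$\frac1{1-\kappa\max\{\psi(\rho),\psi(1-\beta)\}}\le\mathbf{PoU}(n,\infty)\le\frac1{1-\kappa\,\psi(\kappa)}.$$
*The two bounds coincide if $\beta=0$ or $\rho=1$. For fixed $\beta$ and $\rho\to0$, we have $\mathbf{PoU}(n,\infty)-1\sim\kappa$ and $\mathbf{PoU}(n,n)-1\sim\kappa/e$.*

*Proof.* Write $\lambda=\kappa s$ with $s\in[0,1)$. Then $\lambda n=(1-\beta)s$ and $\lambda bn=\beta s$. Since $\lambda bn+\lambda\le s<1$, we have $a_n=\beta s$. By (3),
$$\Phi(\lambda)\le0\iff e^{z_n-1}\le s.\tag{11}$$

▷ **Upper bound.** Take $s=\psi(\kappa)$ and $N$ finite. We show by downward induction that $y_k\le\lambda(n-1)$. By (3), it suffices to show $e^{z_k-1}-a_k\le\lambda n$.

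For $k=N$, this follows from $e^{-1}-a_N\le s-a_n=\lambda n$. For $k<N$, the function $a\mapsto e^{a+y_{k+1}-1}-a$ is nonincreasing on $[a_n,a_k]$, because $z_k\le1$. Hence
$$e^{z_k-1}-a_k\le e^{a_n+\lambda(n-1)-1}-a_n=e^{(1-\kappa)s-1}-\beta s=\lambda n.$$
So $\Phi(\kappa\psi(\kappa))\le0$ for finite $N$, and also in the limit $N=\infty$.

The function $\Phi$ is continuous for finite $N$, and is a supremum of continuous functions for $N=\infty$. Thus $\lambda^*$ exists and is at most $\kappa\psi(\kappa)$. Theorem 1 gives $\mathbf{PoU}=1/(1-\lambda^*)$.

▷ **Known peak.** If $N=n$, then $z_n=0$, and (11) gives $\lambda^*=\kappa/e$.

▷ **Lower bounds.** Let $N=\infty$, $\lambda=\lambda^*$ and $s=\lambda^*/\kappa$. Since $z_n\ge a_n=\beta s$, (10) and (11) give $s\ge\psi(1-\beta)$.

Next, $a_{k+1}-a_k\le\lambda b$ and $\lambda(1+b)=\rho s$. So (3) implies $z_k\ge e^{z_{k+1}-1}-\rho s$. Therefore $z=\inf_kz_k$ satisfies $\rho s\ge e^{z-1}-z$. By (11), $z\le1+\ln s<1$. Since $e^{z-1}-z$ decreases for $z\le1$, we obtain $\rho s\ge s-1-\ln s$. By (10), this means $s\ge\psi(\rho)$.

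The remaining claims follow from these bounds and the properties of $\psi$. ∎

**Remark:** For $n=N=1$ and $\lambda=\lambda^*$, the distribution (4) is that of RED, and the ratio is $e/(e-1+\beta)$. On unrestricted inputs, however, Theorems 1 and 2 give the optimal ratio
$$\frac1{1-(1-\beta)\,\psi(1-\beta)},$$
which is strictly larger when $0<\beta<1$. This contradicts the randomized part of [1, Theorem 4], in the numbering of the arXiv version.

The discrepancy can be checked directly. At the lowest price, hold the demand at $C$ until the accumulated deficit is 1. Then give one slot of demand $2C$. As $\delta\to0$, OPT tends to $1+b$. RED must pay the same peak charge, and it has also paid an expected deficit of $(1+\beta)/(e-1+\beta)$. Its ratio tends to
$$1+\frac{1-\beta^2}{e-1+\beta}>\frac e{e-1+\beta}.$$
The proof in [1] assumes that deleting demand forced onto the grid lowers the online and offline costs equally. On this input, it does not.

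We now turn to regret. Define $g_0=0$ and $g_{j+1}=e^{g_j-1}$, so that $g_1\approx0.368$, $g_2\approx0.531$ and $g_3\approx0.626$.

**Theorem 3.** *For every $\beta\in[0,1)$ and finite $N$,*
$$\mathbf{Reg}(n,N)=g_{N-n+1}.$$
*Here $0<1-g_j\le2/(j+2)$ and $1-g_j\sim2/j$. Moreover, $\mathbf{Reg}(n,\infty)=1$, and never running the generator attains this value.*

*Proof.* For $\lambda=0$, recursion (3) reads $y_N=g_1$ and $y_k=e^{y_{k+1}-1}$. Theorem 1 gives the first claim.

The numbers $h_j=1-g_j>0$ satisfy $h_{j+1}=1-e^{-h_j}$. The inequality $e^{-h}\ge(2-h)/(2+h)$ for $h\ge0$ gives $1/h_{j+1}-1/h_j\ge1/2$. Hence $h_j\le2/(j+2)$. Since $h_j\to0$, the same difference tends to $1/2$, so $h_j\sim2/j$. Thus $\mathbf{Reg}(n,\infty)=\lim_jg_j=1$. GRID attains this by Lemma 1. ∎

**Remark:** The number $g_j$ is the probability that a branching process with Poisson(1) offspring dies out by generation $j$. The estimate $2/j$ is Kolmogorov's classical one for that process [3].

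## 4. Unknown-Range Case

The improved ratios of Sec. 3 use advance knowledge of the peak. Without it, one might hope to keep the optimal worst-case ratio while losing only $O(p_mC)$ on every input. The ratio would then approach 1 by itself on large loads.

We show that this is impossible for $\beta=0$. In this case, the optimal ratio on unrestricted inputs is $c_0=e/(e-1)$.

**Theorem 4.** *Let $\beta=0$, $0<\epsilon\le1$ and $c=c_0+\epsilon$.*

*(a) If $p_m/p_g$ and then $T$ are large enough, every algorithm with $\mathrm{ALG}\le c\,\mathrm{OPT}$ on all inputs has an input on which*
$$\mathrm{ALG}\ge\mathrm{GRID}+\Big(\frac{\ln(1/\epsilon)}{e-1}-4\Big)p_mC.$$

*(b) For every $p_m$ and $T$, a deterministic algorithm satisfies, on all inputs, both $\mathrm{ALG}\le c\,\mathrm{OPT}$ and*
$$\mathrm{ALG}\le\mathrm{OPT}+\Big(\frac{\ln(1/\epsilon)}{e-1}+4\Big)p_mC.$$

Since $\mathrm{OPT}\le\mathrm{GRID}$, the bounds match up to $8p_mC$ for either benchmark.

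*Proof of (a).* Put $k=1+\lfloor\ln(1/\epsilon)\rfloor$. Choose an integer $J\ge k$ with $c_0e^{-J}\le\epsilon/5$. In the setting of Lemma 2, take stairs of levels $1,\dots,J$, each with $m=\lceil1/\delta\rceil$ slots. End with one slot of demand $J+1$.

Lemma 1 gives $\mathrm{OPT}(I_t)\le t\delta$ for every $t$. Hence
$$Z_t:=c\,t\delta-\mathrm{ALG}(I_t)\ge0.$$
Lemma 2 gives
$$\mathbf E\,\mathrm{ALG}(I_\tau)\ge\mathbf E\,d_{\min\{\tau,M\}}=\sum_{i=0}^{J-1}q^{im}.$$
Also, $\mathbf E\tau\le1/\delta$, and $q^m\to1/e$ as $\delta\to0$. Therefore
$$\limsup_{\delta\to0}\mathbf EZ_\tau\le c-c_0(1-e^{-J})\le6\epsilon/5.$$
The probability that $\tau$ falls in stair $k$ tends to $e^{1-k}/c_0\ge\epsilon/c_0$. Since $6c_0/5<2$, for small $\delta$ some slot $t$ of that stair has $Z_t\le2$. For this slot, $t\delta\ge k-1$ and $\mathrm{GRID}(I_t)=k$. So
$$\mathrm{ALG}(I_t)-\mathrm{GRID}(I_t)\ge c_0(k-1)-2-k=\frac{k-1}{e-1}-3\ge\frac{\ln(1/\epsilon)}{e-1}-4.\qquad∎$$

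*Proof of (b).* Take $n=1$, $N=\infty$ and $\lambda=1-1/c>1/e$. Every $a_k$ is zero. Define
$$w_1=\lambda,\qquad w_{k+1}=\min\{1,\ 1+\lambda+\ln w_k\},\qquad y_k=w_k-\lambda.$$
By induction, $w_k\in[\lambda,1]$. Also $y_{k+1}\le1+\ln w_k$, so the sequence is admissible. Since $y_1=0$, Proposition 1 and Lemma 3 show that CAD with this sequence is $c$-competitive on all inputs.

For the additive bound, Lemma 3 again reduces the claim to unit-step inputs. On these, (5), (6) and Lemma 1 give
$$\mathrm{ALG}-\mathrm{OPT}\le1+c\sum_k(w_k-1-\ln w_k).$$
Each summand is at most $1/e$, because $w_k\in[1/e,1]$. It vanishes when $w_k=1$, and once the sequence reaches 1 it stays there. It remains to count the levels with $w_k<1$.

Put $\zeta_k=w_k-1/e$, so that $\zeta_1=\epsilon/(cc_0)$. As long as $w_{k+1}<1$,
$$\zeta_{k+1}=\zeta_1+\ln(1+e\zeta_k)\ge\frac{2e\zeta_k}{2+e\zeta_k},\qquad\text{so}\qquad\frac1{\zeta_{k+1}}\le\frac1{e\zeta_k}+\frac12.$$
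Thus $w_k<1$ implies
$$c_0<\frac1{\zeta_k}\le\frac{e^{1-k}}{\zeta_1}+\frac{c_0}2.$$
This gives $e^{k-1}<2c/\epsilon$, and hence $k<\ln(1/\epsilon)+3$. Using $\epsilon\ln(1/\epsilon)\le1/e$ and $c\le c_0+1$, we conclude that
$$\mathrm{ALG}-\mathrm{OPT}\le1+\frac ce\Big(\ln\frac1\epsilon+3\Big)\le\frac{\ln(1/\epsilon)}{e-1}+1+\frac1{e^2}+\frac{3(c_0+1)}e<\frac{\ln(1/\epsilon)}{e-1}+4.\qquad∎$$

**Remark:** (i) A generator never saves more than $p_mC$. For $\beta=0$, an algorithm whose ratio is close enough to optimal must sometimes lose an arbitrarily large multiple of this amount by having one.

(ii) Stop the staircase of part (a) after any number $k$ of complete stairs. Then $\mathrm{OPT}=k$. As $\delta\to0$, BED pays $2$ per layer, and RED pays $c_0$ per layer in expectation. So for $\beta=0$, neither ratio improves when the generator is small relative to the peak.

## 5. Numerical Results

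**Purpose.** The table evaluates Theorem 2 to show the size of the effect. Its entries are worst-case ratios rounded to two decimals, not results on traces.

| $\beta$ | Knowledge of the peak | $\rho=1$ | $\rho=0.6$ | $\rho=0.4$ | $\rho=0.2$ |
|---|---|---|---|---|---|
| 0 | $D\ge C/\rho$ | 1.58 | 1.36 | 1.25 | 1.13 |
| 0 | $D=C/\rho$ | 1.58 | 1.28 | 1.17 | 1.08 |
| 0.3 | $D\ge C/\rho$ | 1.41 | 1.23 | 1.16 | 1.09 |
| 0.3 | $D=C/\rho$ | 1.35 | 1.18 | 1.11 | 1.05 |

**Observations.** Take $\beta=0.3$ and the default sizing $\rho=0.6$ of [1]. A lower bound on the peak cuts the worst-case excess cost from 41% to 23%. Knowing the peak exactly cuts it to 18%. No online algorithm can improve these figures uniformly over peak prices and cycle lengths.

## 6. Related Work

The closest work is [1], which added the peak charge to the competitive study of microgrid scheduling in [4]. We take from [1] the model, the layering viewpoint, thresholds on the accumulated deficit, and the use of Yao's principle. Lee et al. [5, 6] add untrusted predictions to the same problem. Mo et al. [7] use known bounds on demand to minimize peaks with storage. Bibbens et al. [8] study the purchase of a fixed quantity under a peak charge. To our knowledge, none of these determines how the optimal guarantees depend on generator capacity relative to the peak.

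A single layer is a rent-or-buy problem. Exponential threshold distributions come from Karlin et al. [9], and the ratio $e/(e-1+\beta)$ appears in Fleischer's Bahncard problem [10]. Buying as quickly as the target guarantee permits, as (4) does up to $\ell_k$, follows the tight profiles of Lotker, Patt-Shamir and Rawitz [11]. In their multislope problem, the instance is known and only its duration is uncertain. Here the adversary also chooses when to force a purchase and open a new layer.

Rounding with a common random offset is a standard device [12], as is replacing a randomized algorithm for a convex problem by its mean [13]. We combine them with a rounding step equal to the capacity, which makes the reduction lossless. Andrew et al. [14] show that sublinear regret and a constant competitive ratio are incompatible in smoothed online convex optimization. Their regret uses a static benchmark, whereas both guarantees in Theorem 4(b) use the same offline optimum.

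## 7. Conclusion and Future Work

For fast-responding generators, we found the exact trade-off between competitive ratio and additive term when the peak lies in a range $[nC,NC]$, with $n\ge1$ and $N-n$ an integer or infinite. Staircases whose steps equal the capacity are worst-case inputs. For $\beta=0$, they also show that a near-optimal ratio on unrestricted inputs forces a logarithmically growing additive loss.

Ranges of other widths lie between two of our classes, but we have not determined their exact values. We also leave open the exact values for a fixed peak price and cycle length, the analogue of Theorem 4 for $\beta>0$, and the role of generator size under ramping constraints.
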